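\documentclass[11pt,reqno]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\nnn}{{n\in\mathbb N}}
\newcommand{\menge}[2]{\left\{{#1}~\big|~{#2}\right\}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\spa}{\operatorname{span}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bX}{\mathbf X}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\renewcommand{\theenumi}{\textup{(\roman{enumi})}}
\renewcommand{\labelenumi}{\theenumi}

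\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\allowdisplaybreaks

\begin{document}

\title{The Douglas--Rachford algorithm in Euclidean spaces:\\
linear convergence or separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
When two convex sets are a positive distance apart, the increments of the
Douglas--Rachford algorithm converge to the normal of a separating hyperplane.
This certificate vanishes when the distance is zero. We prove an alternative for
every pair of nonempty closed convex sets in a Euclidean space and every starting
point in the affine hull of their union: either the iterates converge linearly to
a common point, or all limiting directions of the dual shadow sequence separate
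the sets properly. Neither a constraint qualification nor a best approximation
pair is required, so weakly infeasible problems are covered. If one set is an
affine subspace and the other has interior points, then the convergence in the
first case is finite. For the sum of two convex functions with a feasible Fenchel
dual, we show that the limiting directions of unbounded dual shadows separate the
domains. We apply the alternative to Spingarn's method, for sets that need not
admit a least-squares solution.
\end{abstract}

\section{Introduction}

In everything that follows, $X$ is a Euclidean space with inner product
$\innp{\cdot,\cdot}$ and norm $\norm{\cdot}$, and
\begin{equation}
\boxed{\;A\subseteq X\text{ and }B\subseteq X\text{ are nonempty, closed and convex.}\;}
\end{equation}
A vector $e$ \emph{separates} a pair of nonempty convex sets $(U,V)$
\emph{properly} if $\innp{e,\cdot}$ is nonnegative, and not identically zero, on
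$V-U$. Such a vector exists if and only if the relative interiors $\ri U$ and
$\ri V$ are disjoint (see \cite[Theorems~11.1 and~11.3]{Roc70}). Hence the problem
\begin{equation}\label{e:prob}
\boxed{\;\text{find a point in $A\cap B$, or a vector that separates $(A,B)$ properly}\;}
\end{equation}
always has a solution. Writing $P_A$ for the projector onto $A$ and
$R_A:=2P_A-\Id$, the Douglas--Rachford algorithm (DRA) \cite{LM79} iterates
\begin{equation}\label{e:T}
\boxed{\;T=T_{(A,B)}:=\tfrac12(\Id+R_BR_A)=\Id-P_A+P_BR_A.\;}
\end{equation}
A starting point $x$ gives rise to the \emph{governing sequence} $(T^nx)_\nnn$,
the \emph{shadow sequence} $(P_AT^nx)_\nnn$, and the \emph{dual shadow sequence}
$(T^nx-P_AT^nx)_\nnn$.

The theory for possibly disjoint sets is built on the gap vector
$g:=P_{\overline{B-A}}0$. Bauschke, Combettes and Luke \cite{BCL04} showed that
$T^{n+1}x-T^nx\to g$, and that the shadows are bounded if $g\in B-A$ and tend to
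infinity in norm otherwise. For $g\in B-A$, convergence of the shadows was proved
by Bauschke, Dao and Moursi \cite{BDM16} when one set is affine, and by Bauschke
and Moursi \cite{BM17} in general; see \cite{BM23} for convex functions. If
$g\neq0$, then $g$ solves \eqref{e:prob}. This is the basis of infeasibility
detection by splitting methods (see \cite{BGSB19}, \cite{BL21}, \cite{LRY19} and
\cite{RLY19}).

There remains the \emph{weakly infeasible} case, in which $A\cap B=\varnothing$
and $g=0$. It can be recognized from the divergence of the iterates
\cite{BCL04,LRY19}, but the results above yield no separating vector. Normalizing
the increments or the iterates does not help (see Example~\ref{ex:exp}).
\emph{Our aim is to show that the DRA solves \eqref{e:prob}, in the limit, for
every pair $(A,B)$, and that the separating vectors are carried by the dual
shadows.}

More precisely, let $x\in\aff(A\cup B)$. We prove that either the governing
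sequence converges linearly to a point in $A\cap B$, or every limiting direction
of the dual shadow sequence separates $(A,B)$ properly (Theorem~\ref{t:sets}).
The main step is a result on two convex functions whose Fenchel dual is feasible
(Theorem~\ref{t:fun}). Its proof cannot rely on Fej\'er monotonicity, because the
shadows may escape much faster than the dual shadows grow. When one set is affine
and the other has nonempty interior, the linear convergence improves to finite
convergence (Theorem~\ref{t:aff}). Spingarn's method is treated in
Section~\ref{s:spi}.

Finite dimensionality is needed for such an alternative: in a general Hilbert
space, disjoint closed convex sets may admit no separating hyperplane
\cite{Tuk42}.

\section{Main results}

It costs little to work with functions. Let
$\varphi,\psi\colon X\to\left]-\infty,+\infty\right]$ be convex, lower
semicontinuous and proper, with proximal mappings $P_\varphi$ and $P_\psi$, and
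let $T:=\Id-P_\varphi+P_\psi(2P_\varphi-\Id)$. In the \emph{set case}, where
$(\varphi,\psi)$ is the pair of indicator functions $(\iota_A,\iota_B)$, this is
\eqref{e:T}. The operators $T$, $P_\varphi$ and $\Id-P_\varphi$ are firmly
nonexpansive. Given $x\in X$, we write
\begin{equation}\label{e:seq}
\boxed{\;x_n:=T^nx,\quad a_n:=P_\varphi x_n,\quad u_n:=x_n-a_n,\quad
b_n:=P_\psi(a_n-u_n),\quad d_n:=b_n-a_n,\;}
\end{equation}
and $F_n:=\varphi(a_n)+\psi(b_n)$. Thus $(u_n)_\nnn$ is the dual shadow sequence,
and
\begin{equation}\label{e:step}
x_{n+1}=x_n+d_n=b_n+u_n.
\end{equation}
We also set
\begin{equation}
\boxed{\;D:=\dom\psi-\dom\varphi,\quad
K:=\menge{e\in X}{(\forall y\in D)\ \innp{e,y}\geq0},\quad
g:=P_{\overline D}0.\;}
\end{equation}
Then $K$ is a closed convex cone, and every nonzero vector in $K\cap\spa D$
separates $(\dom\varphi,\dom\psi)$ properly. For $\xi\in\RR$, let
$\xi^\pm:=\max\{\pm\xi,0\}$.

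Our first lemma collects elementary facts. Versions of \ref{l:mono} and
\ref{l:gap} can be found in \cite{BL21}, \cite{BCL04} and \cite{BM23}, and
\ref{l:ri} is a variant of \cite[Lemma~2]{Spi85}.

\begin{lemma}\label{l:aux}
The following hold:
\begin{enumerate}
\item\label{l:ineq}
For all $a\in\dom\varphi$, $b\in\dom\psi$ and $\nnn$, we have
\begin{equation}\label{e:basic}
F_n+\innp{d_n,x_{n+1}-b}\leq\innp{u_n,b-a}+\varphi(a)+\psi(b),
\end{equation}
where
\begin{equation}\label{e:tele}
2\innp{d_n,x_{n+1}-b}=\norm{x_{n+1}-b}^2-\norm{x_n-b}^2+\norm{d_n}^2.
\end{equation}
\item\label{l:mono}
$(\forall\nnn)$ $u_{n+1}-u_n\in D$. Consequently, $(\innp{e,u_n})_\nnn$ is
nondecreasing for every $e\in K$, and so is $(\norm{P_Ku_n})_\nnn$.
\item\label{l:gap}
If $\varphi\geq0$ and $\psi\geq0$, then $d_n\to g$, $u_n/n\to g$, and $g\in K$.
\item\label{l:cpt}
For every $\varepsilon>0$ there exist a finite set $Y\subseteq D$ and $\gamma>0$
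such that
\[
(\forall u\in X)\quad
\dist(u,K)\leq\varepsilon\norm u+\gamma\sum_{y\in Y}\innp{u,y}^-.
\]
\item\label{l:ri}
$K\cap\ri D\neq\varnothing$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{l:ineq}: We have $u_n\in\partial\varphi(a_n)$ and
$-u_n-d_n\in\partial\psi(b_n)$. By \eqref{e:step},
\[
\varphi(a)+\psi(b)-F_n\geq\innp{u_n,a-a_n}-\innp{u_n+d_n,b-b_n}
=\innp{u_n,a-b}+\innp{d_n,x_{n+1}-b}.
\]
Identity \eqref{e:tele} follows by expanding $\norm{(x_{n+1}-b)-d_n}^2$.

\ref{l:mono}: By \eqref{e:step}, $u_{n+1}-u_n=b_n-a_{n+1}$. Moreover,
$\norm{P_Ku}$ is the maximum of $\innp{e,u}$ over all $e\in K$ with
$\norm e\leq1$.

\ref{l:gap}: The increments of any orbit of a firmly nonexpansive operator
converge \cite{BBR78}, say $d_n\to d\in\overline D$. Then $x_n/n\to d$. Since
$\norm{u_n-u_0}\leq\norm{x_n-x_0}$, the sequence $(u_n/n)_{n\geq1}$ is bounded,
and each of its cluster points $\bar u$ satisfies $\norm{\bar u}\leq\norm d$.
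Dividing \eqref{e:basic} by $n$ and using $F_n\geq0$, we obtain
$\norm d^2\leq\innp{\bar u,y}$ for all $y\in\overline D$. The choice $y=d$ forces
$\bar u=d$. The inequality now says that $d=P_{\overline D}0$ and $d\in K$.

\ref{l:cpt}: The compact set
$\menge{u\in X}{\norm u=1,\ \dist(u,K)\geq\varepsilon}$ is covered by the open
sets $\menge{u\in X}{\innp{u,y}<0}$ with $y\in D$. Take a finite subcover and use
positive homogeneity.

\ref{l:ri}: Otherwise, some $v\neq0$ satisfies $\innp{v,e}\leq\innp{v,y}$ for all
$e\in K$ and $y\in D$. Taking $e=0$ gives $v\in K$. Taking $e=tv$ with
$t\to+\infty$ then gives a contradiction.
\end{proof}

The next inequality is the key to the paper. It says that, on average, the
governing sequence cannot move much farther in $j$ steps than the dual shadow
does.

\begin{lemma}\label{l:key}
Let $j\geq1$ be an integer and set
\begin{equation}\label{e:V}
(\forall m\in\NN)\quad
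V_m:=\sum_{i=1}^{j}\innp{u_{m+i},x_{m+i}-x_m}+\sum_{i=0}^{j-1}(j-i)F_{m+i}.
\end{equation}
Then
\begin{equation}\label{e:key}
(\forall m\in\NN)\quad
\tfrac14\norm{x_{m+j+1}-x_{m+1}}^2\leq\norm{u_{m+j+1}-u_m}^2+V_m-V_{m+1}.
\end{equation}
\end{lemma}

\begin{proof}
Set $z:=x_{m+j+1}-x_{m+1}$. Apply \eqref{e:basic} and \eqref{e:tele} with
$(a,b)=(a_m,b_m)$ and sum over $n\in\{m+1,\ldots,m+j\}$. Because
$x_{m+1}-b_m=u_m$, this gives
\[
\tfrac12\norm{u_m+z}^2-\tfrac12\norm{u_m}^2
\leq\sum_{n=m+1}^{m+j}\big(\innp{u_n,d_m}+F_m-F_n\big).
\]
By \eqref{e:V}, the right-hand side equals $V_m-V_{m+1}+\innp{u_{m+j+1},z}$.
Hence
\[
\tfrac12\norm z^2\leq\innp{u_{m+j+1}-u_m,z}+V_m-V_{m+1},
\]
and the inner product is at most $\norm{u_{m+j+1}-u_m}^2+\frac14\norm z^2$.
\end{proof}

The proof of the following result is Tauberian in spirit. We first establish the
conclusion in the mean, and then use Lemma~\ref{l:key} to exclude oscillations.

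\begin{proposition}\label{p:main}
Suppose that $\varphi\geq0$, $\psi\geq0$ and $g=0$. Suppose also that
$(u_n)_\nnn$ is unbounded or that we are in the set case. Set
$W_N:=1+\max_{n\leq N}\norm{u_n}$. Then $\dist(u_N,K)/W_N\to0$.
\end{proposition}

\begin{proof}
Landau symbols refer to $N\to\infty$. Under either hypothesis, every fixed pair
$(a,b)\in\dom\varphi\times\dom\psi$ satisfies
\begin{equation}\label{e:small}
\varphi(a)+\psi(b)=o(W_N).
\end{equation}
Since $g=0$, we have $d_n\to0$, and there are such pairs with $\norm{b-a}$
arbitrarily small.

\emph{Step 1: growth.}
Let $r_N:=\lceil1+\max_{n\leq N}\norm{x_n}\rceil$. Summing \eqref{e:basic} yields
\begin{equation}\label{e:sum}
(\forall k\leq N)\quad
\sum_{n<k}F_n+\tfrac12\norm{x_k-b}^2
\leq\tfrac12\norm{x_0-b}^2+k\big(W_N\norm{b-a}+\varphi(a)+\psi(b)\big).
\end{equation}
Use \eqref{e:small} and choose $\norm{b-a}$ small. As $W_N=O(r_N)$ by
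nonexpansiveness, we find that
\begin{equation}\label{e:growth}
r_N^2=o(NW_N)\quad\text{and}\quad r_N=o(N).
\end{equation}

\emph{Step 2: convergence in the mean.}
Set $\theta_n:=-\innp{d_n,x_{n+1}}$. By \eqref{e:tele},
$\sum_{n<N}\theta_n\leq\frac12\norm{x_0}^2$. For a fixed pair $(a,b)$,
inequality \eqref{e:basic} gives
\begin{equation}\label{e:theta}
-\innp{u_n,b-a}\leq\theta_n+\eta_n,\quad\text{where}\quad
\eta_n:=\norm{d_n}\norm b+\varphi(a)+\psi(b)\geq0,
\end{equation}
and $\sum_{n<N}\eta_n=o(NW_N)$. In particular,
$\theta_n^-\leq W_N\norm{b-a}+\eta_n$ for $n<N$. Choosing $\norm{b-a}$ small, we
obtain $\sum_{n<N}\theta_n^-=o(NW_N)$, and therefore
$\sum_{n<N}\theta_n^+=o(NW_N)$. Returning to \eqref{e:theta} with an arbitrary
pair, we see that $\sum_{n<N}\innp{u_n,y}^-=o(NW_N)$ for every $y\in D$. By
Lemma~\ref{l:aux}\ref{l:cpt},
\begin{equation}\label{e:mean}
\sum_{n\leq N}\dist(u_n,K)=o(NW_N).
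\end{equation}

\emph{Step 3: the dual shadows move slowly on average.}
Set $N':=N-r_N$; by \eqref{e:growth} we may assume that $N'\geq N/2$. Let
$j\in\{1,\ldots,r_N\}$. The estimates in this step and the next are uniform in
$j$. Take a basis $e_1,\ldots,e_p\in K$ of $\spa K$. All norms on $X$ are
equivalent, so there is $\gamma>0$ such that
$\norm v\leq\gamma\big(\dist(v,\spa K)+\sum_{l}|\innp{e_l,v}|\big)$ for all
$v\in X$. With $e:=\sum_le_l$, Lemma~\ref{l:aux}\ref{l:mono} gives
\[
\norm{u_{m+j+1}-u_m}
\leq\gamma\big(\dist(u_{m+j+1},K)+\dist(u_m,K)+\innp{e,u_{m+j+1}-u_m}\big).
\]
When we sum over $m<N'$, the inner products telescope to at most
$2(j+1)\norm eW_N$. Thus \eqref{e:growth} and \eqref{e:mean} imply that
$\sum_{m<N'}\norm{u_{m+j+1}-u_m}=o(NW_N)$. Each term is at most $2W_N$, so
\begin{equation}\label{e:slow}
\sum_{m<N'}\norm{u_{m+j+1}-u_m}^2=o(NW_N^2).
\end{equation}

\emph{Step 4: the last $r_N$ iterates are close together.}
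For $m\leq N'$, the first sum in \eqref{e:V} has absolute value at most
$2r_N^2W_N$. The second sum is nonnegative. For $m=0$ it is at most
$j\sum_{n<j}F_n$, which is $O(r_N^2W_N)$ by \eqref{e:sum}. Hence
\eqref{e:growth} bounds $V_0-V_{N'}$ from above by $o(NW_N^2)$. Since $T$ is
nonexpansive, $\norm{x_{m+j}-x_m}$ is nonincreasing in $m$. Summing \eqref{e:key}
over $m<N'$ and using \eqref{e:slow}, we get
$\frac14N'\norm{x_{N'+j}-x_{N'}}^2=o(NW_N^2)$. Consequently,
\begin{equation}\label{e:window}
\max_{N'\leq n\leq N}\norm{u_n-u_N}\leq\max_{N'\leq n\leq N}\norm{x_n-x_N}=o(W_N).
\end{equation}

\emph{Step 5: conclusion.}
Fix $(a,b)$ and average \eqref{e:basic} over the $r_N$ indices
$n\in\{N',\ldots,N-1\}$:
\begin{align*}
\frac1{r_N}\sum_{n=N'}^{N-1}\innp{u_n,b-a}+\varphi(a)+\psi(b)
&\geq\frac{\norm{x_N-b}^2-\norm{x_{N'}-b}^2}{2r_N}\\
&\geq-(1+\norm b)\norm{x_N-x_{N'}}.
\end{align*}
By \eqref{e:small} and \eqref{e:window}, $\innp{u_N,b-a}^-=o(W_N)$. Now apply
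Lemma~\ref{l:aux}\ref{l:cpt}.
\end{proof}

We can now prove the first main result. Asterisks denote Fenchel conjugates.

\begin{theorem}[unbounded dual shadows separate the domains]\label{t:fun}
Suppose that the Fenchel dual objective
$\Psi\colon y\mapsto\varphi^*(y)+\psi^*(-y)$ is finite somewhere, and let
$x\in X$. Then exactly one of the following holds:
\begin{enumerate}
\item $(u_n)_\nnn$ is bounded, and $\Psi$ has a minimizer.
\item $\norm{u_n}\to+\infty$, and every cluster point of $u_n/\norm{u_n}$
separates $(\dom\varphi,\dom\psi)$ properly.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\bar y\in\dom\Psi$. Replace $\varphi$ by
$\varphi-\innp{\bar y,\cdot}+\varphi^*(\bar y)$, $\psi$ by
$\psi+\innp{\bar y,\cdot}+\psi^*(-\bar y)$, and $x$ by $x-\bar y$. This leaves the
domains, $a_n$ and $b_n$ unchanged, and it turns $u_n$ into $u_n-\bar y$ and
$\Psi$ into $\Psi(\cdot+\bar y)-\Psi(\bar y)$. We may therefore assume that
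$\varphi\geq0$ and $\psi\geq0$.

Suppose that $(u_n)_\nnn$ is bounded. Then $d_n\to g=0$ by
Lemma~\ref{l:aux}\ref{l:gap}. Let $\bar u$ be a cluster point of the Ces\`aro
means of $(u_n)_\nnn$, and let $y\in\dom\Psi$. The Fenchel--Young inequality gives
$F_n\geq-\innp{y,d_n}-\Psi(y)$. Averaging \eqref{e:basic} and using
\eqref{e:tele}, we obtain $-\Psi(y)\leq\innp{\bar u,b-a}+\varphi(a)+\psi(b)$. The
infimum of the right-hand side over $(a,b)$ is $-\Psi(\bar u)$. Thus $\bar u$
minimizes $\Psi$.

Suppose that $(u_n)_\nnn$ is unbounded. We claim that
\begin{equation}\label{e:claim}
\norm{u_N}\to+\infty\quad\text{and}\quad\dist(u_N,K)/\norm{u_N}\to0.
\end{equation}
If $g\neq0$, this follows from Lemma~\ref{l:aux}\ref{l:gap}. Let $g=0$. As $W_N$
increases to $+\infty$, Proposition~\ref{p:main} gives
$\max_{n\leq N}\dist(u_n,K)=o(W_N)$. By Lemma~\ref{l:aux}\ref{l:mono},
\[
(\forall n\leq N)\quad
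\norm{u_n}\leq\norm{P_Ku_n}+\dist(u_n,K)\leq\norm{u_N}+\dist(u_n,K).
\]
Hence $\norm{u_N}/W_N\to1$, and \eqref{e:claim} follows. Since
$u_n-u_0\in\spa D$, every cluster point of $u_n/\norm{u_n}$ is a unit vector in
$K\cap\spa D$.
\end{proof}

The self-duality of the DRA \cite{Eck89} turns this into a statement about the
shadows.

\begin{corollary}
Suppose that $\dom\varphi\cap\dom\psi\neq\varnothing$, and let $x\in X$. Then
either $(a_n)_\nnn$ is bounded and $\varphi+\psi$ has a minimizer, or
$\norm{a_n}\to+\infty$ and every cluster point $e$ of $a_n/\norm{a_n}$ satisfies
$(\varphi+\psi)(\cdot+e)\leq\varphi+\psi$.
\end{corollary}

\begin{proof}
By Moreau's decomposition, the pair $(\varphi^*,\psi^*(-\cdot))$ has the same
governing sequence, and its dual shadow sequence is $(a_n)_\nnn$. Its dual
objective is $\varphi+\psi$. Apply Theorem~\ref{t:fun} to this pair. In the
unbounded case, $\innp{e,p+q}\leq0$ for all
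$(p,q)\in\dom\varphi^*\times\dom\psi^*$. It remains to note that $\varphi+\psi$ is
the supremum of $\innp{p+q,\cdot}-\varphi^*(p)-\psi^*(q)$ over these pairs.
\end{proof}

In the set case, bounded dual shadows can be described as well.

\begin{theorem}[linear convergence or separation]\label{t:sets}
Let $T=T_{(A,B)}$ and let $x\in\aff(A\cup B)$. Then exactly one of the following
holds:
\begin{enumerate}
\item\label{t:lin}
There exist $\bar x\in A\cap B$ and $\lambda\in\left]0,1\right[$ such that
$(\forall\nnn)$ $\norm{x_{n+1}-\bar x}\leq\lambda\norm{x_n-\bar x}$.
\item\label{t:sep}
The dual shadows $u_n=x_n-P_Ax_n$ converge to a nonzero vector or tend to infinity
in norm, and every cluster point of $u_n/\norm{u_n}$ separates $(A,B)$ properly.
\end{enumerate}
In particular, \ref{t:sep} holds whenever $A\cap B=\varnothing$.
\end{theorem}

\begin{proof}
The two cases exclude each other because \ref{t:lin} implies that $u_n\to0$. The
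iteration takes place in $\aff(A\cup B)$, which is a translate of $\spa D$. We may
thus assume that $\spa D=X$. Use Lemma~\ref{l:aux}\ref{l:ri} to fix
$e\in K\cap\ri D$.

\emph{Case 1: $\innp{e,u_n}>0$ for some $n$.}
If $(u_n)_\nnn$ is unbounded, then \ref{t:sep} follows from Theorem~\ref{t:fun},
since $\Psi(0)=0$. If $(u_n)_\nnn$ is bounded, then $g=0$ by
Lemma~\ref{l:aux}\ref{l:gap}, and all cluster points of $(u_n)_\nnn$ lie in $K$ by
Proposition~\ref{p:main}. We now argue as in \cite[Lemma~2.1]{BDM16}. If $c_1$ and
$c_2$ are cluster points, then $(\innp{c_1-c_2,u_n})_\nnn$ converges by
Lemma~\ref{l:aux}\ref{l:mono}, whence $c_1=c_2$. So $u_n\to\bar u\in K$. By the
same lemma $\innp{e,\bar u}>0$, and \ref{t:sep} holds.

\emph{Case 2: $\innp{e,u_n}\leq0$ for all $n$.}
By \eqref{e:basic} and \eqref{e:tele},
\begin{equation}\label{e:fejer}
\big(\forall b\in B\cap(A+\RR_+e)\big)(\forall\nnn)\quad
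\norm{x_{n+1}-b}^2+\norm{d_n}^2\leq\norm{x_n-b}^2.
\end{equation}
Such points $b$ exist because $e\in D$. Hence all sequences in \eqref{e:seq} are
bounded and $d_n\to0$. The cluster points of $(a_n)_\nnn$ therefore lie in
$A\cap B$. Thus $0\in D$, so $\aff D=X$ and $e\in\inte D$. It follows that $e$ is
interior to the convex hull of finitely many points of $D$. We obtain $r>0$ and a
bounded set $B_0\subseteq B$ such that $B_0-A$ contains the closed ball with
centre $e$ and radius $r$. Let $\gamma>0$ be an upper bound for
$\norm{x_{n+1}-b}$ and $\norm{b_n-b}$ over all $\nnn$ and $b\in B_0$.

If $u_n\neq0$, apply \eqref{e:basic} with $(a,b)\in A\times B_0$ such that
$b-a=e-ru_n/\norm{u_n}$. This gives
\begin{equation}\label{e:ubound}
(\forall\nnn)\quad r\norm{u_n}\leq\gamma\norm{d_n}.
\end{equation}
Hence $u_n\to0$, and $(x_n)_\nnn$ has a cluster point $\bar x\in A\cap B$. By
\eqref{e:fejer}, $x_n\to\bar x$.

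Now fix $n$ with $d_n\neq0$, and take $(a,b)\in A\times B_0$ such that
$b-a=e-rd_n/\norm{d_n}$. Set
\[
t:=\frac{\norm{d_n}}{r+\norm{d_n}},\qquad
a':=(1-t)a_n+ta\in A,\qquad b':=(1-t)b_n+tb\in B.
\]
Then $b'-a'=te$, so \eqref{e:fejer} yields
$\norm{\bar x-b'}\leq\norm{x_{n+1}-b'}$. Using \eqref{e:step} and
\eqref{e:ubound}, we obtain
\[
\norm{x_{n+1}-\bar x}\leq2\norm{x_{n+1}-b'}
\leq2\norm{u_n}+2t\norm{b_n-b}\leq\kappa\norm{d_n},
\quad\text{where }\kappa:=4\gamma/r.
\]
The bound $\norm{x_{n+1}-\bar x}\leq\kappa\norm{d_n}$ also holds if $d_n=0$, since
then $x_{n+1}=\bar x$. Inserting it into \eqref{e:fejer} with $b=\bar x$ proves
\ref{t:lin} with $\lambda=(1+\kappa^{-2})^{-1/2}$.
\end{proof}

In the affine-convex case, the first alternative can be sharpened. We need one
more lemma, whose weights are modelled on a device of Patterson \cite{Pat76}. Let
$\sigma$ be the shift on sequences, so that $(p(\sigma)v)_n=\sum_i\alpha_iv_{n+i}$
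for a polynomial $p(t)=\sum_i\alpha_it^i$.

\begin{lemma}\label{l:weights}
Let $(v_n)_\nnn$ be a sequence in $X$, and let $(s_n)_\nnn$ be a sequence of
positive numbers such that $\norm{v_n}\leq s_n$ and
$\rho:=\limsup s_n^{1/n}<1$. Let $\mathcal P$ be a nonempty finite set of
polynomials that are positive on $\left]0,1\right[$. Then there exist, for
$k\geq2$, numbers $t_k\in\left]0,1\right[$ and weights $\omega_{k,n}>0$ with
$\sum_n\omega_{k,n}s_n=1$ such that, as $k\to\infty$, $\omega_{k,n}\to0$ for each
$n$ and
\[
(\forall p\in\mathcal P)\quad
\sum_n\omega_{k,n}(p(\sigma)v)_n=p(t_k)z_k+o(\tau_k).
\]
Here $z_k:=\sum_n\omega_{k,n}v_n$ and $\tau_k:=\min_{p\in\mathcal P}p(t_k)$.
\end{lemma}

\begin{proof}
For the last assertion it suffices to check, for each $i\in\NN$, that
$\Delta_k:=\sum_n\omega_{k,n}v_{n+i}-t_k^iz_k$ is $o(\tau_k)$.

If $\rho=0$, set $t_k:=1/k$, $\Omega_k:=\sum_nk^ns_n<+\infty$ and
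$\omega_{k,n}:=k^n/\Omega_k$. Since every $s_n$ is positive, $\Omega_k$ grows
faster than each power of $k$, whereas $1/\tau_k$ grows at most polynomially.
Thus $\omega_{k,n}\to0$ and
$\Delta_k=-\Omega_k^{-1}\sum_{n<i}k^{n-i}v_n=o(\tau_k)$.

If $\rho>0$, set $t_k:=\rho$, so that $\tau_k$ is constant. The series
$\sum_n\rho^{-n}\exp(-n/k)s_n$ converges, while $\sum_n\rho^{-n}\exp(n/k)s_n$
diverges. Hence there is $J_k\in\NN$ such that the numbers
$w_{k,n}:=\rho^{-n}\exp\big((J_k-|n-J_k|)/k\big)$ satisfy
$k\leq\Omega_k:=\sum_nw_{k,n}s_n<+\infty$. Set $\omega_{k,n}:=w_{k,n}/\Omega_k$.
Then $\omega_{k,n}\leq\rho^{-n}\exp(n)/k\to0$. For $n\geq i$, the ratio
$\omega_{k,n-i}/(\rho^i\omega_{k,n})$ lies between $\exp(-i/k)$ and $\exp(i/k)$.
Therefore $\norm{\Delta_k}\leq\exp(i/k)-1+\sum_{n<i}\omega_{k,n}s_n\to0$.
\end{proof}

\begin{theorem}[the affine-convex case]\label{t:aff}
Suppose that one of the sets $A$ and $B$ is an affine subspace, let
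$x\in\aff(A\cup B)$, and suppose that Theorem~\ref{t:sets}\ref{t:lin} holds. Then
\begin{equation}\label{e:eventually}
x_{n+1}=T_{(\aff A,\aff B)}x_n\quad\text{for all sufficiently large $n$.}
\end{equation}
If the other set has nonempty interior, then $x_n=\bar x\in A\cap B$ for all
sufficiently large $n$.
\end{theorem}

\begin{proof}
The last assertion follows from \eqref{e:eventually} because $T_{(A,X)}=P_A$ and
$T_{(X,B)}=P_B$. If $B$ is affine, then $R_B$ is an affine isometric involution
and $T_{(B,A)}R_B=\frac12(R_A+R_B)=R_BT_{(A,B)}$ (compare \cite{BM16}); the same
holds with $\aff A$ in place of $A$. It therefore suffices to prove
\eqref{e:eventually} when $A$ is affine.

Translate so that $\bar x=0$. Then $A$ and $L:=\aff B$ are linear subspaces, and
all sequences in \eqref{e:seq} tend to $0$ geometrically. Set
\[
\nu_n:=R_Ax_n-b_n\quad\text{and}\quad\mu_n:=P_L\nu_n=P_LR_Ax_n-P_BR_Ax_n.
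\]
We must show that $\mu_n=0$ eventually. Assume the contrary, and set
$v_n:=\sum_{k\geq n}\mu_k$ and $s_n:=\sum_{k\geq n}\norm{\mu_k}$. Then $s_n>0$,
$\norm{v_n}\leq s_n$ and $\limsup s_n^{1/n}<1$.

\emph{Step 1: the vectors $v_n$ are almost normal to $B$ at $0$.}
For $b\in B$ we have $\innp{\mu_n,b-b_n}=\innp{\nu_n,b-b_n}\leq0$, and so
$\innp{\mu_n,b}\leq\norm{b_n}\norm{\mu_n}$. Take $b^\circ\in\ri B$ and $r>0$ such
that $B$ contains the closed ball of $L$ with centre $b^\circ$ and radius $2r$.
Then $\innp{\mu_n,b^\circ}\leq(\norm{b_n}-2r)\norm{\mu_n}$. After discarding
finitely many iterates, we have $\norm{b_n}\leq r$ for all $n$. With
$\varepsilon_n:=\sup_{k\geq n}\norm{b_k}\to0$, it follows that
\begin{equation}\label{e:normal}
\innp{v_n,b^\circ}\leq-rs_n\quad\text{and}\quad
(\forall b\in B)\ \ \innp{v_n,b}\leq\varepsilon_ns_n.
\end{equation}

\emph{Step 2: a recurrence.}
We have $b_n+\nu_n=a_n-u_n$, $a_{n+1}=P_Ab_n$ and $u_{n+1}-u_n=b_n-a_{n+1}$. Hence
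$b_{n+2}-P_A(2b_{n+1}-b_n)=\nu_{n+1}-\nu_{n+2}$. Applying $P_L$ gives
\[
b_{n+2}-2Qb_{n+1}+Qb_n=v_{n+1}-2v_{n+2}+v_{n+3},
\quad\text{where }Q:=P_LP_A|_L.
\]
The operator $Q$ is self-adjoint on $L$, with spectrum $\Lambda\subseteq[0,1]$ and
spectral projectors $(\Pi_c)_{c\in\Lambda}$. Write $\beta:=(b_n)_\nnn$ and
$q_c(t):=t^2-2ct+c$. Then
\begin{equation}\label{e:rec}
(\forall c\in\Lambda)\quad q_c(\sigma)\Pi_c\beta=\sigma(1-\sigma)^2\Pi_cv.
\end{equation}
For $c=1$ this reduces to $\Pi_1\beta=\sigma\Pi_1v$, because a null sequence with
vanishing second differences is zero.

For $0<c<1$, the polynomial $q_c$ has a root $\zeta$ with argument
$\vartheta\in\left]0,\pi\right[$. If $l\vartheta\leq\pi<(l+1)\vartheta$, then $-1$
is a nonnegative combination of $\zeta^l$ and $\zeta^{l+1}$. This classical
observation shows that $q_c$ divides a nonzero polynomial with nonnegative
coefficients, as does $q_0(t)=t^2$. By taking a product, we find one such
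polynomial $p$ that is divisible by $q_c$ for all
$c\in\Lambda\smallsetminus\{1\}$. For every $c\in\Lambda$, the function
$p_c(t):=t(1-t)^2p(t)/q_c(t)$ is then a polynomial that is positive on
$\left]0,1\right[$. From \eqref{e:rec} we obtain
\begin{equation}\label{e:filter}
p(\sigma)\beta=\sum_{c\in\Lambda}p_c(\sigma)\Pi_cv.
\end{equation}

\emph{Step 3: a contradiction.}
Apply Lemma~\ref{l:weights} with $\mathcal P=\{p_c\}_{c\in\Lambda}$. Since
$\norm{z_k}\leq1$, we may pass to a subsequence along which $z_k\to z\in L$. By
\eqref{e:normal}, $\innp{z,b^\circ}\leq-r$ and $\innp{z,b}\leq0$ for all $b\in B$.
In particular, $z\neq0$. Each term of $p(\sigma)\beta$ is a nonnegative
combination of points of $B$, so \eqref{e:filter} yields
\[
0\geq\sum_n\omega_{k,n}\innp{z,(p(\sigma)\beta)_n}
=\sum_{c\in\Lambda}p_c(t_k)\innp{\Pi_cz,\Pi_cz_k}+o(\tau_k).
\]
Each $\innp{\Pi_cz,\Pi_cz_k}$ either vanishes for all $k$ or has a positive limit.
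For large $k$, the last sum is therefore at least $\tau_k\innp{z,z_k}$. Dividing
by $\tau_k$ and passing to the limit gives $\norm z^2\leq0$, which is absurd.
\end{proof}

\begin{remark}\label{r:comments}
We add three comments.
\begin{enumerate}
\item
If $\ri A\cap\ri B\neq\varnothing$, then proper separation is impossible, and
Theorem~\ref{t:sets} gives back the linear convergence proved in \cite{Pha16}. For
$A$ affine and $A\cap\inte B\neq\varnothing$, finite convergence was shown in
\cite{BDNP16} for locally polyhedral sets $B$, and for a hyperplane and an
epigraph; see also \cite{BD17}. A finite termination result without Slater's
condition is given in \cite{PVZ21} for a subspace and the nonnegative orthant.
Theorems~\ref{t:sets} and~\ref{t:aff} assume nothing about how the sets meet.
\item\label{r:start}
If $A$ is affine and $x\in\ri B$, then Theorem~\ref{t:sets}\ref{t:lin} holds if and
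only if $A\cap\ri B\neq\varnothing$. Indeed, $u_0\in\ri B-A=\ri D$. So if $e$
separates $(A,B)$ properly, then $\innp{e,u_n}\geq\innp{e,u_0}>0$ for all $n$.
\item
Consider a dual feasible conic program, with
$\varphi=\innp{c,\cdot}+\iota_{\{z\mid Gz=h\}}$ and $\psi=\iota_C$, where $G$ is
linear, $h$ lies in the range of $G$, and $C$ is a closed convex cone with
nonempty interior. The properly separating vectors are the nonzero vectors $G^*y$
in the dual cone of $C$ with $\innp{h,y}\leq0$. They prove infeasibility if
$\innp{h,y}<0$, and otherwise they provide a step of facial reduction
\cite{BW81}. Such vectors are obtained in \cite{PFA17} from the central path of a
self-dual embedding. By Theorem~\ref{t:fun}, the unmodified DRA produces them
whenever its dual shadows are unbounded, in particular whenever the dual program
has no solution.
\end{enumerate}
\end{remark}

We end this section with three examples. The first shows that the dual shadows
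cannot be replaced by the increments or by the iterates.

\begin{example}\label{ex:exp}
Suppose that $X=\RR^2$, $A=\RR\times\{0\}$, $B=\epi\exp(-\cdot)$ and $x=(0,0)$.
Then $u_n/\norm{u_n}=(0,1)$ for $n\geq1$. In contrast, $d_n/\norm{d_n}$ and
$x_n/\norm{x_n}$ converge to $(1,0)$, which does not separate $(A,B)$.
\end{example}

\begin{proof}
Write $x_n=(s_n,w_n)$, so that $u_n=(0,w_n)$. By induction, $w_n\geq0$ and
$b_n=(s_{n+1},\exp(-s_{n+1}))$. Since $(s_n,-w_n)-b_n$ is normal to $B$ at $b_n$,
\[
w_{n+1}-w_n=\exp(-s_{n+1})\quad\text{and}\quad
s_{n+1}-s_n=w_{n+1}(w_{n+1}-w_n).
\]
If $(w_n)_\nnn$ were bounded, then so would be $(s_n)_\nnn$ by the second
identity, contradicting the first. Hence $w_n\to+\infty$. Both limits now follow
from the second identity, which also gives $s_n\geq w_n^2/2$.
\end{proof}

Next, cluster points cannot be replaced by a limit in
Theorem~\ref{t:sets}\ref{t:sep}.

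\begin{example}
There exist a linear subspace $A$ of $\RR^4$, a closed convex set $B$ disjoint
from $A$ with $\inte B\neq\varnothing$, and a starting point for which
$u_n/\norm{u_n}$ does not converge.
\end{example}

\begin{proof}
Let $\alpha\in\{0,1\}$. The function $\delta(t):=t^{-1/2}(4+\alpha\sin\ln t)$ is
positive, strictly decreasing and convex. For $n\geq1$, set
$\delta_n:=\delta(n)$ and
\[
w_n:=\delta_1+\cdots+\delta_n,\qquad s_1:=0,\qquad
s_{n+1}:=s_n+\sqrt{w_{n+1}(\delta_n-\delta_{n+1})}.
\]
Comparison with an integral gives
\begin{equation}\label{e:osc}
w_n=\sqrt n\,\big(8+\tfrac{2\alpha}5(\sin\ln n-2\cos\ln n)\big)+O(1).
\end{equation}
Thus $s_{n+1}-s_n$ has exact order $n^{-1/2}$, and $s_n\to+\infty$. Let $f_\alpha$
be the piecewise linear function on $\RR_+$ that interpolates the points
$(s_n,\delta_n)$, extended by $+\infty$. It is positive. Its slope on
$[s_n,s_{n+1}]$ is $m_n:=-\sqrt{(\delta_n-\delta_{n+1})/w_{n+1}}$, which increases
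with $n$, so $f_\alpha$ is convex. The vector
$(s_n,-w_n)-(s_{n+1},\delta_{n+1})=w_{n+1}(m_n,-1)$ is normal to $\epi f_\alpha$
at $(s_{n+1},\delta_{n+1})$. Hence $(s_n,w_n)_{n\geq1}$ is a governing sequence
for $(\RR\times\{0\},\epi f_\alpha)$, with dual shadows $(0,w_n)$. Now take
$A=(\RR\times\{0\})^2$ and $B=\epi f_0\times\epi f_1$. The DRA acts separately on
the two factors, and by \eqref{e:osc} the ratio of the two sequences $(w_n)$ has
no limit.
\end{proof}

Finally, dual feasibility cannot be dropped from Theorem~\ref{t:fun}.

\begin{example}
Suppose that $X=\RR^2$ and $\varphi=\iota_{\RR\times\{0\}}$, and let
$\psi(s,t)=-\sqrt{s(1+t)}$ with domain
$\RR_+\times\left[-1,+\infty\right[$. Then the domains cannot be separated
properly, yet $(u_n)_\nnn$ is unbounded for every $x\in X$.
\end{example}

\begin{proof}
The point $(1,0)$ lies in the relative interiors of both domains. The function
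$\psi$ has subgradients only at $(0,-1)$ and in the interior of its domain, and
each subgradient $(p,q)$ satisfies $p<0$ and $pq\geq1/4$. Write $a_n=(s_n,0)$,
$b_n=(s_{n+1},t_n)$ and $-u_n-d_n=(p_n,q_n)\in\partial\psi(b_n)$. Since
$(d_n)_\nnn$ is bounded, so is $(t_n)_\nnn$. Assume that $(u_n)_\nnn$ is bounded.
Then $(q_n)_\nnn$ is bounded, so $s_{n+1}-s_n=-p_n$ has a positive lower bound and
$s_n\to+\infty$. For large $n$ we then have
$q_n=-\frac12\sqrt{s_{n+1}/(1+t_n)}\to-\infty$, a contradiction.
\end{proof}

\section{Spingarn's method}\label{s:spi}

Let $C_1,\ldots,C_M$ be nonempty closed convex subsets of $X$. We look for a point
in $\bigcap_iC_i$, or for vectors $y_1,\ldots,y_M$ in $X$ such that
\begin{equation}\label{e:cert}
\boxed{\;\sum_{i=1}^My_i=0,\qquad
\sum_{i=1}^M\sup\innp{y_i,C_i}\leq0,\qquad
\sum_{i=1}^M\inf\innp{y_i,C_i}<0.\;}
\end{equation}
Such vectors certify that $\bigcap_i\ri C_i=\varnothing$. Indeed, by the first two
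conditions each $\innp{y_i,\cdot}$ would attain its maximum over $C_i$ at a common
relative interior point. It would then be constant on $C_i$, and the third sum
would vanish.

Spingarn's method \cite{Spi83,Spi85,Spi87} starts from $z_0\in X$ and
$\by_0=(y_{1,0},\ldots,y_{M,0})$ with $\sum_iy_{i,0}=0$, and computes
\begin{equation}\label{e:spi}
p_{i,n}=P_{C_i}(z_n+y_{i,n}),\qquad
z_{n+1}=\frac1M\sum_{i=1}^Mp_{i,n},\qquad
y_{i,n+1}=y_{i,n}+z_{n+1}-p_{i,n}.
\end{equation}
In the product space $\bX:=X^M$, put
\[
\bA:=\menge{(z,\ldots,z)}{z\in X}\quad\text{and}\quad
\bB:=C_1\times\cdots\times C_M.
\]
Comparing \eqref{e:spi} with \eqref{e:seq} and \eqref{e:step} confirms the known
fact \cite[Lemma~2.17]{BDNP16} that $\bx_n:=(z_n,\ldots,z_n)-\by_n$ is a governing
sequence for $(\bA,\bB)$. Its dual shadow sequence is $(-\by_n)_\nnn$.

\begin{corollary}\label{c:spi}
Suppose that each $C_i$ has nonempty interior. Then, for every admissible starting
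pair $(z_0,\by_0)$, exactly one of the following holds:
\begin{enumerate}
\item\label{c:stop}
There is $\bar z\in\bigcap_iC_i$ such that $z_n=\bar z$ and $\by_n=0$ for all
sufficiently large $n$.
\item\label{c:cert}
$\liminf\norm{\by_n}>0$, and every cluster point of $\by_n/\norm{\by_n}$ satisfies
\eqref{e:cert}.
\end{enumerate}
If $\bigcap_iC_i=\varnothing$ and $\by_0=0$, then \ref{c:cert} holds without any
assumption on the interiors.
\end{corollary}

\begin{proof}
A vector $-(y_1,\ldots,y_M)$ separates $(\bA,\bB)$ properly if and only if
\eqref{e:cert} holds. If $\inte\bB\neq\varnothing$, then
$\aff(\bA\cup\bB)=\bX$, and we combine Theorems~\ref{t:sets} and~\ref{t:aff}. If
$\bigcap_iC_i=\varnothing$ and $\by_0=0$, then $\bA\cap\bB=\varnothing$ and
$\bx_0\in\bA$, so Theorem~\ref{t:sets}\ref{t:sep} applies.
\end{proof}

\begin{remark}
For halfspaces, Spingarn proved that \eqref{e:spi} terminates when the interiors
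meet \cite{Spi85}, and he treated inconsistent systems by least squares
\cite{Spi87}. In \cite[Corollary~3.1]{BDM16}, the sequence $(z_n)_\nnn$ was shown
to converge to a least-squares solution for arbitrary closed convex sets, provided
that such a solution exists. Corollary~\ref{c:spi} needs no existence assumption:
when $(z_n)_\nnn$ escapes to infinity, the multipliers still yield a solution of
\eqref{e:cert}. Moreover, if $z_0-y_{i,0}\in\inte C_i$ for every $i$, then
Remark~\ref{r:comments}\ref{r:start} shows that \ref{c:stop} occurs if and only if
$\bigcap_i\inte C_i\neq\varnothing$.
\end{remark}

\end{document}
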